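\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\title{Optimal Consumption and Retirement under Shortfall Risk:\\ Duality for Arbitrary Shortfall Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the portfolio, consumption and retirement problem of Bo, Huang and Zhang (2026). The largest shortfall of wealth relative to a lognormal benchmark is charged at rate $\alpha$ before retirement and $\beta$ afterwards. Their duality theorem reflects the marginal value of wealth at the constant level $\alpha$ during working life. We show that the correct barrier is endogenous and can lie below $\alpha$. Under their ellipticity condition and a weaker condition on the discount rate, we prove a duality theorem and construct an optimal feedback strategy for all $\alpha,\beta>0$, all Lipschitz income and leisure rates, and all $C^2$ utilities with relative risk aversion bounded away from zero and infinity. The risk-adjusted drift of the benchmark may have either sign. The dual problem is a two-dimensional game between a singular controller and a stopper, and it has a saddle point. Under the original assumptions, the constant-barrier formula holds at all states if and only if our barrier equals $\alpha$. This is the case when $\alpha$ is at most an explicit constant. For every larger $\alpha$, the formula overstates the value at some states whenever the constant part of the leisure rate is below an explicit positive level.
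\end{abstract}

\noindent\emph{Key words:} optimal stopping, singular control, relaxed benchmark tracking, shortfall risk, early retirement, duality

\section{Introduction}

Many investors judge their wealth against a benchmark, and many choose when to stop working. Both features change the consumption and investment rules of Merton (1971). Bo, Huang and Zhang (2026), henceforth BHZ, combine them. Their investor pays for every increase in the largest shortfall of wealth below a benchmark, at a unit cost $\alpha$ while working and $\beta\ge\alpha$ after retirement. Their main result, Theorem 4.1, expresses the value as the conjugate of a pure optimal stopping problem. The state of that problem is the marginal value of wealth, reflected at $\alpha$.

Reflection at $\alpha$ presumes that an investor with no remaining cushion always lets the shortfall grow. A worker may have another choice: hedge the benchmark exactly and consume less than net income. When this choice is better, the marginal value of wealth at zero cushion is below $\alpha$. Which choice is better depends on the benchmark level and on the retirement option, so the reflecting barrier is a second free boundary.

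In this paper we solve the problem with both free boundaries. We keep the ellipticity condition of BHZ and obtain three results.

First, we prove a duality theorem for all $\alpha,\beta>0$ and construct an optimal strategy in feedback form (Theorem \ref{th:main}). The dual problem is a game between a singular controller and a stopper, and we exhibit a saddle point. We remove the drift condition $(A_Z)$ of BHZ and weaken their discount condition. Affine income and leisure rates become arbitrary Lipschitz functions of the benchmark. Power utility becomes any $C^2$ utility with relative risk aversion bounded away from zero and infinity.

Second, we describe the optimal behavior (Corollary \ref{cor:primal}). The shortfall of a worker grows only at benchmark levels where the barrier equals $\alpha$. If $\alpha\le\beta$ and income is nonnegative, retirement occurs at a benchmark-dependent wealth threshold.

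Third, we determine when the formula of BHZ is correct under their assumptions (Theorem \ref{th:range}). It holds at all states exactly when the barrier is identically $\alpha$, which is guaranteed if $\alpha$ is at most an explicit constant $\alpha^*$. For each $\alpha>\alpha^*$ it fails for an explicit interval of leisure rates. Thus Theorem 4.1 of BHZ needs an additional hypothesis, and our theorem reduces to it where it is valid.

The relaxed tracking formulation is due to Bo, Liao and Yu (2021) and Bo, Huang and Yu (2025, 2026), who developed the reflected state and the reflected dual process without retirement. The closest later work is Huang, Liang, Xiong and Yu (2026). In an annuitization model with exponential utility, they observe that the marginal value at zero wealth can be below the cost of injecting capital, and they compute the annuity income at which injections cease. Their dual equation is an ordinary differential equation with a parameter, and there is no stochastic benchmark or retirement time. A similar alternative appears in the dividend problem of L{\o}kka and Zervos (2008).

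Retirement under a hard borrowing constraint is studied by Farhi and Panageas (2007) and Dybvig and Liu (2010). The nonincreasing multiplier that we use comes from He and Pag\`es (1993) and El Karoui and Jeanblanc-Picqu\'e (1998), and the dual treatment of stopping from Karatzas and Wang (2000). Jeon and Koo (2021) combined these ideas into a controller--stopper game. Finite horizons are treated by Jeon, Kim and Yang and by Ha, Jeon and Ok (2026). These games have one spatial variable. Ferrari and Sch\"utz (2026) solve a two-dimensional borrowing-constrained problem without retirement, and reflect the dual state at a lower semicontinuous boundary as we do. For general controller--stopper games on a finite horizon, Bovo, De Angelis and Issoglio (2022) obtain the value and an optimal stopping rule, and Bovo and De Angelis (2024) construct a saddle point in one spatial dimension.

Our game has two spatial variables and a cap on the controlled state, and the cap changes at retirement. To recover a portfolio we need two derivatives of the wealth function up to the cap, without any regularity of the free boundaries. We obtain them from a discrete-time scheme that preserves convexity. The scheme gives a two-sided bound of Lewy--Stampacchia type for the differentiated equation, and linear elliptic theory then applies.

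Section \ref{sec:model} states the problem and Section \ref{sec:dual} studies its dual. Section \ref{sec:main} contains the duality theorem. Section \ref{sec:range} compares it with the constant-barrier formula, and Section \ref{sec:conc} concludes. The proofs are in the E-Companion.

\section{Problem Formulation}\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion with respect to a filtration satisfying the usual conditions. The interest rate is zero. There are $d$ stocks with drift vector $\mu$ and invertible volatility matrix $\sigma$. The benchmark satisfies
\[
dZ_t=\mu_ZZ_t\,dt+\sigma_ZZ_t\gamma^\top dW_t,\qquad Z_0=z\in\R_+:=[0,\infty),\qquad |\gamma|=1 .
\]
Put $\lambda=\sigma^{-1}\mu$, $\xi=|\lambda|^2/2$ and $\mu_X=\mu_Z-\sigma_Z\gamma^\top\lambda$. Until retirement, the investor earns income at rate $w(Z_t)$ and forgoes leisure utility at rate $l(Z_t)$.

A strategy $(\tau,\theta,c)$ is admissible if $\tau$ is a $[0,\infty]$-valued stopping time and $(\theta,c)$ is a progressively measurable $\R^d\times\R_+$-valued process with $\E\int_0^T(c_t+|\theta_t|^2)dt<\infty$ for all $T$. Here $\theta$ is the amount held in the stocks and $c$ is consumption. We index the working stage by $i=0$ and the retired stage by $i=1$, and set $i_t=\one_{\{t\ge\tau\}}$ and
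\[
a_0=\alpha,\quad a_1=\beta,\qquad m_0(z)=w(z)-\mu_Xz,\quad m_1(z)=-\mu_Xz,\qquad l_0=l,\quad l_1=0 .
\]

We use the reflected form of the problem, (2.8)--(2.9) in BHZ. The state $X\ge0$ is the cushion, that is, wealth minus the benchmark plus the largest shortfall to date. With $\pi_t=\sigma^\top\theta_t-\sigma_ZZ_t\gamma$, it satisfies
\begin{equation}\label{eq:X}
dX_t=\pi_t^\top(\lambda\,dt+dW_t)+\big(m_{i_t}(Z_t)-c_t\big)dt+dL_t,\qquad X_0=x\ge 0 .
\end{equation}
The growth $L$ of the largest shortfall is continuous and nondecreasing, starts at zero, and increases only when $X=0$. By Skorokhod's lemma, the strategy determines $(X,L)$ uniquely. Let
\[
J_T=\E\Big[\int_0^Te^{-\rho t}\big(U(c_t)-l_{i_t}(Z_t)\big)dt-\int_0^Te^{-\rho t}a_{i_t}\,dL_t\Big].
\]
The value function is
\begin{equation}\label{eq:v}
v(x,z)=\sup_{(\tau,\theta,c)}\ \limsup_{T\to\infty}J_T .
\end{equation}
The upper limit equals the infinite-horizon objective of BHZ unless expected gains and expected costs are both infinite.

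The following assumptions hold throughout. The costs $\alpha,\beta>0$ are arbitrary.
\begin{itemize}
\item[(A1)] The vectors $\lambda$ and $\sigma_Z\gamma$ are linearly independent.
\item[(A2)] The functions $w,l:\R_+\to\R$ are Lipschitz.
\item[(A3)] $U\in C^2(0,\infty)$, $U'>0$, $U(0)=U(0+)$, and $\frac1{1+q}\le-\frac{cU''(c)}{U'(c)}\le R$ for some $q>0$ and $R<\infty$.
\item[(A4)] $\delta:=\rho-\max\{\mu_Z,\xi q\}>0$.
\end{itemize}

\begin{remark}
Assumption (A1) is the ellipticity condition of BHZ. They also take $U(c)=c^p/p$, $w(z)=rz+r_c$, $l(z)=\ell z+\ell_c$ and $\alpha\le\beta$, and they assume $0\le r\le\mu_X$ and $\rho>\max\{0,2\mu_Z+\sigma_Z^2,\xi p/(1-p)\}$. These conditions imply (A2)--(A4), with $q=p/(1-p)$ if $p>0$ and with $q$ small if $p<0$. Our results on the line $z=0$ need only $\lambda\neq0$ in place of (A1).
\end{remark}

Let $I=(U')^{-1}$, $\tilde U(y)=\sup_{c>0}\{U(c)-cy\}$ and $\Psi=1+\tilde U^+$. The letter $C$ denotes a constant that may change between occurrences. For $y\le\alpha\vee\beta$, $\vartheta\in(0,1]$ and $c>0$, (A3) gives
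\begin{equation}\label{eq:Psi}
\Psi(\vartheta y)\le C\vartheta^{-q}\Psi(y),\qquad |\tilde U(y)|+yI(y)\le C\Psi(y),\qquad \Psi(U'(c))\le C(1+c).
\end{equation}
In particular $\Psi(y)\le Cy^{-q}$ for $y\le\alpha\vee\beta$.

\section{The Dual Problem with Endogenous Reflection}\label{sec:dual}

\subsection{The Dual Game}

Let $\eta_t=\exp\{(\rho-\xi)t-\lambda^\top W_t\}$. For $a,y>0$, let $\cY_a(y)$ be the set of processes $Y=\eta D\le a$, where $D$ is positive, adapted, right-continuous and nonincreasing, with $D_0\le D_{0-}:=y$.

\begin{lemma}\label{lem:budget}
For every admissible strategy and every $Y=\eta D\in\cY_a(y)$, the process
\[
e^{-\rho t}X_tY_t-xy-\int_0^te^{-\rho s}Y_s\big((m_{i_s}(Z_s)-c_s)ds+dL_s\big)-\int_{[0,t]}e^{-\rho s}X_s\eta_s\,dD_s
\]
is a martingale starting at zero.
\end{lemma}

Put $f_i(y,z)=\tilde U(y)+m_i(z)y-l_i(z)$. We define the dual problem by
\begin{align}
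\hat G(y,z)&=\inf_{Y\in\cY_\beta(y)}\E\int_0^\infty e^{-\rho t}f_1(Y_t,Z_t)dt,\label{eq:G}\\
\tilde J(Y,\tau)&=\E\Big[\int_0^\tau e^{-\rho t}f_0(Y_t,Z_t)dt+e^{-\rho\tau}\hat G(Y_\tau,Z_\tau)\one_{\{\tau<\infty\}}\Big],\label{eq:J}\\
\hat v(y,z)&=\inf_{Y\in\cY_\alpha(y)}\ \sup_\tau\ \tilde J(Y,\tau).\label{eq:game}
\end{align}
BHZ use only the largest element of $\cY_\alpha(y)$, which is the process reflected at $\alpha$.

\subsection{Structural Properties of the Dual Value Functions}

We construct two functions $V_1$ and $V_0$, which Theorem \ref{th:main} identifies with $\hat G$ and $\hat v$. Define
\begin{align*}
\cL\phi&=\xi y^2\phi_{yy}-\sigma_Z\gamma^\top\lambda\,yz\phi_{yz}+\tfrac12\sigma_Z^2z^2\phi_{zz}+\rho y\phi_y+\mu_Zz\phi_z-\rho\phi,\\
\cA\phi&=y^{-1}\cL(y\phi)=(\cL+\rho)\phi+2\xi y\phi_y-\sigma_Z\gamma^\top\lambda\,z\phi_z .
\end{align*}
In the variables $(\ln y,\ln z)$, both operators have constant coefficients and are elliptic by (A1). The sets $\{z>0\}$ and $\{z=0\}$ are invariant for $Z$. Statements about derivatives and open sets are therefore meant separately on $\{z>0\}$, in two variables, and on $\{z=0\}$, in one variable. We write
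\begin{gather*}
\Phi_i=\cL V_i+f_i,\qquad \chi_i=-\partial_yV_i,\qquad \cC_1=(0,\beta]\times\R_+,\\
\cC_0=\{y\le\alpha,\ V_0>V_1\},\qquad \cS=\{y\le\alpha,\ V_0=V_1\}.
\end{gather*}

\begin{lemma}\label{lem:construct}
There are continuous functions $V_0\ge V_1$ on $(0,\infty)\times\R_+$ with the following properties. Each $V_i$ is convex and nonincreasing in $y$, constant in $y$ on $[a_i,\infty)$, and Lipschitz in $z$ uniformly in $y$. Moreover $-C(1+z)\le V_i\le C(\Psi(y)+z)$, and in the sense of distributions:
\begin{itemize}
\item[\rm(a)] $\cL V_i\le C(1+z)$ on $\{y>0\}$;
\item[\rm(b)] on $\{y<a_i\}$, $\cL V_i$ is bounded below, locally uniformly up to the line $y=a_i$;
\item[\rm(c)] $\Phi_i\le0$ on the open set $\{V_i(y,z)>V_i(a_i,z)\}$;
\item[\rm(d)] $\Phi_i\ge0$ and $0\le\partial_y\Phi_i\le(\partial_yf_i)^+$ on $\cC_i\cap\{y<a_i\}$.
\end{itemize}
\end{lemma}

The function $\chi_i$ will be the optimal cushion in stage $i$. In the next lemma, local regularity on a set includes its points on the line $y=a_i$.

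\begin{lemma}\label{lem:reg}
For $i=0,1$ the following hold.
\begin{itemize}
\item[\rm(i)] $V_i\in C^1(\{y>0\})\cap W^{2,3}_{\rm loc}(\{y\le a_i\})$, $\chi_i(a_i,\cdot)=0$ and $0\le y\chi_i\le C(\Psi(y)+z)$. Also $V_1\in C^{1,1}_{\rm loc}(\{y>0\})$, and $\chi_0=\chi_1$ on $\cS$.
\item[\rm(ii)] $\Phi_i\le0$ a.e.\ on $\{\chi_i>0\}$, with equality a.e.\ on $\cC_i\cap\{\chi_i>0\}$.
\item[\rm(iii)] $\chi_i\in W^{2,3}_{\rm loc}(\cC_i)\subset C^1(\cC_i)$. Moreover $\cA\chi_i\le m_i(z)-I(y)$ a.e.\ on $\cC_i$, with equality a.e.\ where $\chi_i>0$.
\item[\rm(iv)] If $(y,z)\in\cC_i$, $y<a_i$ and $\chi_i(y,z)=0$, then $\nabla\chi_i(y,z)=0$ and $I(y)\le m_i(z)$.
\end{itemize}
\end{lemma}

Define the barriers $b_i(z)=\inf\{y>0:\chi_i(y,z)=0\}\le a_i$. The set $\{\chi_i>0\}=\{y<b_i(z)\}$ is open, so $b_i$ is lower semicontinuous on $(0,\infty)$. Part (iv) and the equality $\chi_0=\chi_1$ on $\cS$ give
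\begin{equation}\label{eq:blow}
b_i(z)\ge\min\{\alpha,\beta,U'(C(1+z))\}>0 .
\end{equation}
For $y\in(0,\alpha]$ and a stopping time $\tau$, define $\hat Y=\eta\hat D$ and $Y^\tau=\eta D^\tau$ by
\begin{equation}\label{eq:D}
\hat D_t=y\wedge\inf_{s\le t}\frac{b_0(Z_s)}{\eta_s},\qquad
D^\tau_t=\begin{cases}\hat D_t,&t<\tau,\\[2pt] \hat D_\tau\wedge\inf_{\tau\le s\le t}b_1(Z_s)/\eta_s,&t\ge\tau.\end{cases}
\end{equation}
Thus $Y^\tau$ is reflected at $b_0(Z)$ before retirement and at $b_1(Z)$ afterwards. Since the barriers are not known to be continuous, we allow it to jump.

\begin{lemma}\label{lem:RDP}
Let $Y=Y^\tau$. The case $\tau=\infty$ gives $\hat Y$.
\begin{itemize}
\item[\rm(i)] $Y\in\cY_{\alpha\vee\beta}(y)$ and $Y_t\le b_{i_t}(Z_t)$. In each stage $i$, the running infimum in \eqref{eq:D} decreases only at times when the dual state equals $b_i(Z_t)$.
\item[\rm(ii)] The variable $\sup_{t\le T}1/Y_t$ has all moments, and $\E[e^{-\rho t}(\Psi(Y_t)+Z_t)]\le C(1+t)e^{-\delta t}$.
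\item[\rm(iii)] The process $(Y,Z)$ spends no time in Lebesgue null sets, and It\^o's formula holds along it for $W^{2,3}_{\rm loc}$ functions. The same is true for $(y\eta,Z)$.
\end{itemize}
\end{lemma}

We shall also use a comparison principle.

\begin{lemma}\label{lem:comp}
Let $\cO\subset\{y<\alpha\vee\beta\}$ be open in $(0,\infty)^2$ or in $(0,\infty)\times\{0\}$. Let $\phi\in W^{2,3}_{\rm loc}(\cO)$ be continuous up to the relative boundary $\partial\cO$. If $\cA\phi\ge0$ a.e.\ in $\cO$, $\phi\le0$ on $\partial\cO$, and $y\phi\le C(y^{-q}+z)$, then $\phi\le0$ in $\cO$.
\end{lemma}

\section{Duality Theorem and Optimal Strategy}\label{sec:main}

\begin{theorem}[Duality Theorem]\label{th:main}
Let {\rm(A1)--(A4)} hold and let $\alpha,\beta>0$. For $y\in(0,\alpha]$ and $z\in\R_+$, put
\[
\tau^*=\inf\{t\ge0:(\hat Y_t,Z_t)\in\cS\},\qquad Y^*=Y^{\tau^*}.
\]
\begin{itemize}
\item[\rm(i)] We have $\hat G=V_1$ and $\hat v=V_0$, and $(\hat Y,\tau^*)$ is a saddle point:
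\[
\tilde J(\hat Y,\tau)\le\hat v(y,z)=\tilde J(\hat Y,\tau^*)\le\tilde J(Y,\tau^*)\qquad\text{for all $\tau$ and all }Y\in\cY_\alpha(y).
\]
The last inequality is strict unless $Y=\hat Y$ on $[0,\tau^*)$ almost surely.
\item[\rm(ii)] For all $(x,z)\in\R_+^2$,
\begin{equation}\label{eq:duality}
v(x,z)=\min_{y\in(0,\alpha]}\big(\hat v(y,z)+xy\big).
\end{equation}
The equation $\chi_0(y,z)=x$ has a unique solution $y^*(x,z)$ in $(0,b_0(z)]$, and this solution attains the minimum.
\item[\rm(iii)] Take $y=y^*(x,z)$ and write $i=\one_{\{t\ge\tau^*\}}$. The retirement time $\tau^*$ and the controls
\begin{equation}\label{eq:opt}
c^*_t=I(Y^*_t),\qquad
\theta^*_t=(\sigma\sigma^\top)^{-1}\Big(\mu Y^*_t\,\partial_{yy}V_i(Y^*_t,Z_t)+\sigma_ZZ_t\big(1-\partial_{yz}V_i(Y^*_t,Z_t)\big)\sigma\gamma\Big)
\end{equation}
are admissible and optimal. The optimal state is $X^*_t=\chi_i(Y^*_t,Z_t)$, and $L^*$ increases only when $Y^*_t=a_i$.
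\end{itemize}
\end{theorem}

The sign of the hedging term in \eqref{eq:opt} agrees with the primal formula in Corollary 4.2 of BHZ. It is reversed in the statement of their Theorem 4.1.

\begin{corollary}\label{cor:primal}
Let {\rm(A1)--(A4)} hold.
\begin{itemize}
\item[\rm(i)] The function $v(\cdot,z)$ is strictly concave and $C^1$, with $v_x(0,z)=b_0(z)$. Before retirement, $Y^*_t=v_x(X^*_t,Z_t)$, and the shortfall grows only when $b_0(Z_t)=\alpha$.
\item[\rm(ii)] Suppose that $\alpha\le\beta$ and $w\ge0$. Then $\chi_0\le\chi_1$, and $\cS=\{y\le y_B(z)\}$ for some $y_B(z)\in[0,\alpha]$. Put $x_B(z)=\chi_0(y_B(z),z)$, read as $\infty$ if $y_B(z)=0$. Then
\[
\tau^*=\inf\{t\ge0:X^*_t\ge x_B(Z_t)\}.
\]
\end{itemize}
\end{corollary}

Lemma \ref{lem:reg}(iv) describes a worker with zero cushion when $b_0(z)<\alpha$. She holds the portfolio that exactly offsets the benchmark noise and consumes at most her net income $m_0(z)$.

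\section{Explicit Criteria and Examples}\label{sec:range}

In this section we add the remaining structural assumptions of BHZ, except that $U$ stays general:
\begin{equation}\label{eq:BHZ}
\alpha\le\beta,\qquad w(z)=rz+r_c,\qquad l(z)=\ell z+\ell_c,\qquad 0\le r\le\mu_X,\qquad r_c>0 .
\end{equation}
Since $m_1\le0$, Lemma \ref{lem:reg}(iv) gives $b_1\equiv\beta$. The process reflected at $b_1$ attains \eqref{eq:G}, as the proof of Theorem \ref{th:main} shows, so $\hat G$ is the function $\tilde G$ of BHZ. Define
\[
Y^\alpha_t=\eta_t\Big(y\wedge\inf_{s\le t}\frac\alpha{\eta_s}\Big),\qquad \tilde v(y,z)=\sup_\tau\tilde J(Y^\alpha,\tau),\qquad v^{\rm R}(x,z)=\inf_{y\in(0,\alpha]}\big(\tilde v(y,z)+xy\big).
\]
Theorem 4.1 of BHZ asserts that $v=v^{\rm R}$.

\subsection{When the Barrier Is Constant}

Let $\nu=\rho/\xi>q$ and
\[
N(y)=\int_0^yu^\nu\big(r_c-I(u)\big)du .
\]
This function first decreases from zero and then increases to infinity, so it has a unique positive root $\alpha^*$. For $U(c)=c^p/p$,
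\[
\alpha^*=\left(\frac{(1-p)(\rho+\xi)}{r_c\,(\rho(1-p)-\xi p)}\right)^{1-p}.
\]
For $\alpha>\alpha^*$, define
\begin{equation}\label{eq:Q}
Q(y)=\frac{\tilde U(\alpha)+r_c\alpha}{\rho}+\int_y^\alpha(u-y)\frac{N(\alpha)-N(u)}{\xi u^{\nu+2}}du,\qquad
\ell^*=\rho\inf_{0<y\le\alpha}\big(Q(y)-\hat G(y,0)\big).
\end{equation}
The number $\ell^*$ does not depend on $r$, $\ell$ or $\ell_c$.

\begin{theorem}\label{th:range}
Let {\rm(A1)--(A4)} and \eqref{eq:BHZ} hold.
\begin{itemize}
\item[\rm(i)] We have $v\le v^{\rm R}$, with equality on all of $\R_+^2$ if and only if $b_0\equiv\alpha$. If $b_0(z_0)<\alpha$ for some $z_0\ge0$, then $x_B(z_0)>0$ and $v(x,z_0)<v^{\rm R}(x,z_0)$ for all $x<x_B(z_0)$. If in addition $\alpha<\beta$, then $v(x,z)<v^{\rm R}(x,z)$ for all $z>0$ and all $x<x_B(z)$.
\item[\rm(ii)] If $\alpha\le\alpha^*$, then $v=v^{\rm R}$ on $\R_+^2$.
\item[\rm(iii)] If $\alpha>\alpha^*$, then $\ell^*>0$, and $v(\cdot,0)=v^{\rm R}(\cdot,0)$ if and only if $\ell_c\ge\ell^*$.
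\item[\rm(iv)] If $\alpha=\beta>\alpha^*$ and $\ell\ge r\alpha$, then $v=v^{\rm R}$ on $\R_+^2$ if and only if $\ell_c\ge\ell^*$.
\end{itemize}
\end{theorem}

Hence the constant-barrier formula holds for all positive leisure parameters if and only if $\alpha\le\alpha^*$. Parts (ii)--(iv) give a complete explicit answer for the two specifications in Section 5 of BHZ, subject to (A1) when $z>0$. These are $z=0$, and $\alpha=\beta$ with $r=\ell=0$.

\subsection{Examples with Zero Benchmark}

The baseline parameters in Figure 1 of BHZ give $\alpha=1<\alpha^*\approx1.32$, so their formula is correct there.

Now take $\rho=1$, $\xi=1/2$, $U(c)=2\sqrt c$, $r_c=6$ and $\alpha=\beta=1$. Then $\alpha^*=1/\sqrt2$, $\hat G(y,0)=y^{-1}+y$, and
\[
Q(y)-\hat G(y,0)=\frac1{3y^2}+\frac{14}3y-4y\ln y,\qquad \ell^*\approx4.94 .
\]
For $\ell_c<\ell^*$, the formula overstates the value at every cushion below the retirement threshold. The optimal shortfall does not grow at all before retirement.

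\begin{remark}
The failure can also be seen without Theorem \ref{th:range}. Let $U(c)=c^p/p$ with $0<p<1$, let $q=p/(1-p)$, and let $\alpha=\beta$. Choosing $\tau=\infty$ and using $Y^\alpha\le y\eta$ gives
\[
\tilde v(y,0)\ge\frac{y^{-q}}{q(1+q)(\rho-\xi q)}+\frac{r_c}{\rho+\xi}\,y\Big(1+\ln\frac\alpha y\Big)-\frac{\ell_c}\rho .
\]
The infimum of the right side over $(0,\alpha]$ tends to infinity with $\alpha$. But $v(0,0)$ is finite and nonincreasing in $\alpha$. The gap in BHZ is in their Lemma 3.5(ii), where the proof that $\tilde v$ decreases in $y$ omits the increasing term $r_cY^\alpha$.
\end{remark}

\section{Conclusion}\label{sec:conc}

With labor income, the unit cost of shortfall is only an upper bound for the marginal value of wealth at zero cushion. Letting the dual controller choose the barrier gives a duality theorem and an optimal strategy for all costs under (A1)--(A4). It also shows when a constant barrier suffices.

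Two questions remain. We have not treated a positive benchmark when (A1) fails, which includes the case of a single stock. In addition, when $\alpha>\alpha^*$ and $\ell_c\ge\ell^*$, our criterion $b_0\equiv\alpha$ is explicit for $z>0$ only under the conditions of Theorem \ref{th:range}(iv).

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Bo L, Huang Y, Yu X (2025) Stochastic control problems with state reflections arising from relaxed benchmark tracking. \emph{Math. Oper. Res.} 50(4):2526--2551.

Bo L, Huang Y, Yu X (2026) An extended Merton problem with relaxed benchmark tracking. \emph{Math. Finance} 36(2):422--448.

Bo L, Huang Y, Zhang T (2026) Optimal consumption and retirement time under shortfall risk measure. arXiv:2606.18935.

Bo L, Liao H, Yu X (2021) Optimal tracking portfolio with a ratcheting capital benchmark. \emph{SIAM J. Control Optim.} 59(3):2346--2380.

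Bovo A, De Angelis T (2024) On the saddle point of a zero-sum stopper vs.\ singular-controller game. arXiv:2401.17719.

Bovo A, De Angelis T, Issoglio E (2022) Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games. arXiv:2203.06247.

Dybvig PH, Liu H (2010) Lifetime consumption and investment: Retirement and constrained borrowing. \emph{J. Econom. Theory} 145(3):885--907.

El Karoui N, Jeanblanc-Picqu\'e M (1998) Optimization of consumption with labor income. \emph{Finance Stoch.} 2:409--440.

Farhi E, Panageas S (2007) Saving and investing for early retirement: A theoretical analysis. \emph{J. Financial Econom.} 83(1):87--121.

Ferrari G, Sch\"utz TN (2026) Optimal consumption and portfolio choice with no-borrowing constraint in the Kim--Omberg model: The complete market case. arXiv:2603.02820.

Gilbarg D, Trudinger NS (2001) \emph{Elliptic Partial Differential Equations of Second Order} (Springer).

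Ha G, Jeon J, Ok J (2026) Finite-horizon portfolio choice, labor supply, and early retirement under borrowing constraints. arXiv:2606.21382.

He H, Pag\`es HF (1993) Labor income, borrowing constraints, and equilibrium asset prices. \emph{Econom. Theory} 3:663--696.

Huang Y, Liang X, Xiong J, Yu X (2026) Optimal annuitization, consumption, and investment with costly capital injections. arXiv:2611.02558.

Jeon J, Kim T, Yang Z. The finite-horizon retirement problem with borrowing constraint: A zero-sum stopper versus singular-controller game. \emph{Math. Oper. Res.}, doi:10.1287/moor.2025.0873.

Jeon J, Koo HK (2021) A problem of optimal switching and singular control with discretionary stopping in portfolio selection. arXiv:2107.11735.

Karatzas I, Wang H (2000) Utility maximization with discretionary stopping. \emph{SIAM J. Control Optim.} 39(1):306--329.

Krylov NV (1980) \emph{Controlled Diffusion Processes} (Springer).

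L{\o}kka A, Zervos M (2008) Optimal dividend and issuance of equity policies in the presence of proportional costs. \emph{Insurance Math. Econom.} 42:954--961.

Merton RC (1971) Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory} 3(4):373--413.

\endgroup

\newpage
\section*{Electronic Companion: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}

The analytic arguments are written for $z>0$. On the line $z=0$ they apply with the variable $z$ deleted. Lemmas \ref{lem:construct} and \ref{lem:reg} are proved first for $i=1$ and then for $i=0$, because property (b) for $V_0$ uses the regularity of $V_1$.

\begin{proof}[\bf Proof of \eqref{eq:Psi}]
By (A3), $I(\vartheta y)\le\vartheta^{-1-q}I(y)$. With $\bar a=\alpha\vee\beta$ and $\tilde U'=-I$,
\[
\tilde U(\vartheta y)=\tilde U(\bar a)+\int_{\vartheta\bar a}^{\bar a}I+\int_{\vartheta y}^{\vartheta\bar a}I\le C\vartheta^{-q}+\vartheta^{-q}\big(\tilde U(y)-\tilde U(\bar a)\big).
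\]
This gives the first bound. The second follows from $\tilde U(y)\ge\tilde U(\bar a)$ and $yI(y)\le2(\tilde U(y/2)-\tilde U(y))$. The third follows from $\tilde U(U'(c))\le U(c)$ and the concavity of $U$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:budget}]
By integration by parts, the process equals $\int_0^te^{-\rho s}Y_s(\pi_s-X_s\lambda)^\top dW_s$. Skorokhod's formula and admissibility give $\E[\sup_{t\le T}X_t+L_T]<\infty$. Since $Y$ is bounded, the Burkholder--Davis--Gundy inequality shows that the integral is a martingale.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:construct}]
Fix $i$ and drop it from the notation. Let $g=-\infty$ if $i=1$ and $g=V_1$ if $i=0$.

\emph{Step 1: a discrete scheme.} For $h\in(0,1]$, put $P_h\phi(y,z)=e^{-\rho h}\E\,\phi(y\eta_h,Z_h)$, where $Z_0=z$, and
\[
T_h\phi(y,z)=\max\Big\{g(y\wedge a,z),\ \inf_{0<y'\le y\wedge a}(hf+P_h\phi)(y',z)\Big\}.
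\]
Let $\psi(y)=y^{-q}+qy$ for $y\le1$ and $\psi(y)=1+q$ for $y\ge1$. This function is $C^1$ and piecewise $C^2$. From $\cL y=0$ and $\cL y^{-q}=-(1+q)(\rho-\xi q)y^{-q}$ we get $\cL\psi\le-\delta\psi$. Hence $P_h\psi(\cdot/y_0)\le e^{-\delta h}\psi(\cdot/y_0)$ for every $y_0>0$.

By \eqref{eq:Psi}, there is $C_0$ such that, for $y,y_0\le a$,
\[
f(y,0)\ge-C_0,\qquad \max\{f,g\}(y,0)\le C_0\Psi(y_0)\psi(y/y_0).
\]
We also take $C_0$ to be a Lipschitz constant in $z$, on $\{y\le a\}$, for $f$ and, if $i=0$, for $g$. Choose $K\ge C_0$ with $C_0h+e^{-\delta h}K\le K$ for all $h\in(0,1]$.

Let $\mathcal K$ be the set of functions $\phi$ on $(0,\infty)\times\R_+$ that are convex and nonincreasing in $y$, are $K$-Lipschitz in $z$, and satisfy
\[
-K\le\phi(y,0)\le K\Psi(y_0)\psi(y/y_0)\qquad(y>0,\ 0<y_0\le a).
\]
Then $T_h$ maps $\mathcal K$ into itself. Indeed, $hf+P_h\phi$ is convex in $y$, and the running infimum of a convex function is convex and nonincreasing. The Lipschitz constant of $P_h\phi$ in $z$ is at most $e^{-\delta h}K$. The two bounds at $z=0$ are preserved by the choice of $K$; for the upper one, take $y'=y\wedge a$ and note that $\psi((y\wedge a)/y_0)=\psi(y/y_0)$.

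The set $\mathcal K$ has the least element $-K(1+z)$ and is closed under pointwise suprema, so it is a complete lattice. Since $T_h$ is monotone, the Knaster--Tarski theorem gives a fixed point $V^h\in\mathcal K$. It is constant in $y\ge a$ and satisfies $V^h\ge g$.

\emph{Step 2: the limit.} The functions in $\mathcal K$ are locally uniformly bounded and, by convexity, locally uniformly Lipschitz. Along a sequence $h\downarrow0$, $V^h$ therefore converges locally uniformly to some $V\in\mathcal K$. This function has the stated shape, and the choice $y_0=y\wedge a$ gives the upper bound.

Put $\cL^h=(P_h-1)/h$. In logarithmic variables, $P_h$ is a discounted Gaussian convolution, and the functions $V^h$ share an exponential growth bound. Moving $\cL^h$ onto a test function shows that $\cL^hV^h\to\cL V$ in distributions. It remains to prove discrete versions of (a)--(d).

\emph{Step 3: the inequalities.} Write $M^h=hf+P_hV^h$ and $\Phi^h=(M^h-V^h)/h=\cL^hV^h+f$.

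For (a), note that $P_hV^h$ is nonincreasing in $y$ and $f\ge-C(1+z)$ on $\{y\le a\}$. Hence
\begin{equation}\label{ec:super}
V^h\ge P_hV^h-Ch(1+z)\qquad\text{for all }y>0 .
\end{equation}

For (b), let $y\le a$. Where $V^h>g$, we have $V^h\le M^h$, so $\cL^hV^h\ge-f$. Where $V^h=g$, we have $\cL^hV^h\ge\cL^hg$. By Taylor's formula, $\cL^hg$ is locally bounded uniformly in $h$, because $g\in C^{1,1}_{\rm loc}$ has exponential growth in logarithmic variables.

For (c), suppose that $y<a$ and $\Phi^h(y,z)>0$. Then $M^h(y,z)$ exceeds the infimum of $M^h(\cdot,z)$ over $(0,y]$. By convexity, $M^h(\cdot,z)$ is nondecreasing on $[y,a]$. With \eqref{ec:super}, this gives
\[
V^h(y,z)<M^h(a,z)\le V^h(a,z)+Ch(1+z).
\]
On a compact subset of $\{V(y,z)>V(a,z)\}$, this is impossible for small $h$.

For (d), take a compact subset of $\cC\cap\{y<a\}$. For small $h$ we have $V^h>g$ near it, so
\[
h\Phi^h(y,z)=M^h(y,z)-\inf_{y'\le y}M^h(y',z)\ge0 .
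\]
By convexity, $h\,\partial_y\Phi^h=(\partial_yM^h)^+$ a.e. Finally, $\partial_yM^h\le h\,\partial_yf$, since $P_hV^h$ is nonincreasing in $y$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:reg}]
Drop the index $i$. Use the variables $s=\ln(y/a)$ and $\zeta=\ln z$, and put $u=-V_s=y\chi\ge0$. The function $V$ is locally Lipschitz. By (a) and (b), $\cL V$ is bounded on bounded subsets of $\{s<0\}$.

We use the following form of the Calder\'on--Zygmund theorem. If $\Delta\phi=F_0+\operatorname{div}F$ in distributions with $F_0,F\in L^3$, then $\phi\in W^{1,3}_{\rm loc}$, and $\phi\in W^{2,3}_{\rm loc}$ when $F=0$. This follows from Gilbarg and Trudinger (2001, Theorem 9.9) and Weyl's lemma, after subtracting Newtonian potentials.

\emph{Step 1: the Neumann condition.} The limit $u(0-,\zeta)\ge0$ exists by convexity. Test (a) with $\omega(\zeta)\varphi(s/\varepsilon)$, where $\omega,\varphi\ge0$ are smooth with compact support and $\varphi(0)=1$. Integrate each second-order term by parts once. Since $V$ is locally Lipschitz, all terms are $O(\varepsilon)$ except the one from $\xi V_{ss}$, which is
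\[
\xi\int_{\{s<0\}}u\,\omega(\zeta)\,\varepsilon^{-1}\varphi'(s/\varepsilon)\,ds\,d\zeta\ \longrightarrow\ \xi\int u(0-,\zeta)\,\omega(\zeta)\,d\zeta .
\]
Thus $u(0-,\zeta)=0$ a.e. For every bounded set $B$, dominated convergence gives
\begin{equation}\label{ec:trace}
\varepsilon^{-1}\int_{B\cap\{-\varepsilon<s<0\}}u\ \longrightarrow\ 0 .
\end{equation}

\emph{Step 2: odd reflection.} By (A1), a linear change of variables that leaves $s$ unchanged turns the principal part of $\cL$ into $\xi\Delta$. It preserves \eqref{ec:trace}. Let $B$ be a ball centered on $\{s=0\}$, and suppose that $\Delta u=F_0+\operatorname{div}F$ in $B\cap\{s<0\}$ with $F_0,F\in L^3$. We claim that the odd extension of $u$ satisfies an equation of the same form in $B$, with reflected data.

Given a test function on $B$, let $\phi$ be its odd part in $s$, so that $|\phi|\le C|s|$. Let $k_\varepsilon(s)=k(s/\varepsilon)$, where $k$ is smooth, vanishes near $0$, and equals $1$ on $(-\infty,-1]$. On $\{s<0\}$,
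\[
|\Delta(k_\varepsilon\phi)-k_\varepsilon\Delta\phi|\le C\varepsilon^{-1}\one_{\{s>-\varepsilon\}},
\]
and $\nabla(k_\varepsilon\phi)\to\nabla\phi$ boundedly. Test the equation with $k_\varepsilon\phi$ and use \eqref{ec:trace}. The weak formulation then holds with $\phi$, which proves the claim.

\emph{Step 3: regularity.} In the new variables, $\Delta V$ is bounded on bounded subsets of $\{s<0\}$. Hence $V\in W^{2,3}_{\rm loc}(\{s<0\})$. Since $u$ is a derivative of $V$ in a constant direction, $\Delta u$ is the divergence of a field bounded on such subsets. By Step 2, $u$ is locally in $W^{1,3}$ up to $s=0$. It is therefore continuous and vanishes on that line.

Returning to $(s,\zeta)$, we have $V_{ss},V_{s\zeta}\in L^3$ locally up to $s=0$. So does $V_{\zeta\zeta}$, because $\cL V$ is locally bounded. Thus $V\in W^{2,3}_{\rm loc}(\{y\le a\})$. Sobolev embedding and $u(0,\cdot)=0$ give $V\in C^1(\{y>0\})$. By convexity, $\{\chi>0\}=\{V(y,z)>V(a,z)\}$, so (ii) follows from (c) and (d).

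The operator $\cL$ commutes with $y\partial_y$, and therefore
\[
\cA\chi=m(z)-I(y)-\partial_y\Phi\qquad\text{on }\cC\cap\{y<a\}.
\]
By (d), the right side is locally bounded on $\cC$, up to $y=a$. As $u\in W^{1,3}$, we get $\Delta u\in L^3$ locally on $\cC$. Step 2 with $F=0$ gives $u\in W^{2,3}_{\rm loc}(\cC)$. Since $\partial_y\Phi\ge0$ on $\cC$ and $\Phi=0$ on $\cC\cap\{\chi>0\}$, part (iii) follows.

For $i=1$, part (iii) shows that $V_{ss}$ and $V_{s\zeta}$ are locally bounded on $\{y\le\beta\}$, and then so is $V_{\zeta\zeta}$. Since $\nabla V_1(y,z)=\nabla V_1(y\wedge\beta,z)$, we obtain $V_1\in C^{1,1}_{\rm loc}$. The bound on $y\chi$ follows from $y\chi\le2(V(y/2,z)-V(y,z))$ and \eqref{eq:Psi}. The function $V_0-V_1$ is nonnegative and differentiable in $y$ on $(0,\infty)$, so $\chi_0=\chi_1$ on $\cS$. This completes (i).

\emph{Step 4: proof of (iv).} The point is an interior minimum of the $C^1$ function $\chi$, so the gradient vanishes. Suppose that $I(y)>m(z)$. Then $\cA\chi\le-\varepsilon<0$ a.e.\ on a small ball centered at the point. Let $\phi$ be the squared radius minus the squared distance to the center. For small $\varepsilon'>0$, $\cA(\chi-\varepsilon'\phi)\le0$ in the ball and $\chi-\varepsilon'\phi\ge0$ on its boundary. The maximum principle for strong solutions (Gilbarg and Trudinger 2001, Theorem 9.1) gives $\chi\ge\varepsilon'\phi$. So $\chi>0$ at the center, a contradiction.
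\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:RDP}]
(i) The path $s\mapsto b_i(Z_s)/\eta_s$ is positive and lower semicontinuous. Its running infimum is therefore attained, positive and right-continuous. It is adapted, because $b_i$ is an increasing limit of continuous functions and such limits commute with minima over compact intervals. If the multiplier at time $t$ is strictly below $b_i(Z_t)/\eta_t$, lower semicontinuity shows that it is constant near $t$. This proves (i).

(ii) Let $\underline b(z)=\min\{y,\beta,U'(C(1+z))\}$. By \eqref{eq:blow},
\[
Y_t\ge\inf_{s\le t}\underline b(Z_s)\,\eta_t/\eta_s .
\]
By (A3), $1/\underline b(z)\le C(1+z)^R$, which gives the moments. By \eqref{eq:Psi},
\[
\Psi(Y_t)\le C\sup_{s\le t}(1+Z_s)\big(1+(\eta_s/\eta_t)^q\big).
\]
Split $[0,t]$ into intervals $[k,k']$, where $k$ is an integer and $k'=(k+1)\wedge t$. By independence of increments, the expected supremum over $[k,k']$ is at most $C(1+\E Z_k)(1+\E\eta_{t-k'}^{-q})$. Both $e^{-\rho u}(1+\E Z_u)$ and $e^{-\rho u}(1+\E\eta_u^{-q})$ are at most $Ce^{-\delta u}$. Summing over $k$ gives the bound.

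(iii) We use an occupation estimate in the manner of Krylov (1980). Work in logarithmic variables and put $S_t=(\ln Y_t,\ln Z_t)$. For smooth $F\ge0$ with compact support, $\phi=\int_0^\infty P_tF\,dt$ solves $\cL\phi=-F$. The gradient of the Gaussian kernel has $L^{3/2}$ norm $Ct^{-5/6}$, and the kernel itself has norm $Ct^{-1/3}$. Hence $\|\phi\|_\infty+\|\nabla\phi\|_\infty\le C\|F\|_{L^3}$. It\^o's formula gives
\[
\E\int_0^Te^{-\rho t}F(S_t)dt\le2\|\phi\|_\infty+\|\nabla\phi\|_\infty\,\E\ln(y/D^\tau_T)\le C_T\|F\|_{L^3},
\]
where the last step uses (ii). The estimate extends to all Borel $F\ge0$, which proves the first assertion.

Now approximate a function in $W^{2,3}(\R^2)$ by smooth functions in that norm, and hence in $C^1$. Each term in It\^o's formula converges, the second-order term by the estimate. Localization, with Sobolev extension across the line $y=a_i$ when needed, gives the formula for $W^{2,3}_{\rm loc}$ functions. The argument also applies to a constant multiplier.
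\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:comp}]
Start $(Y,Z)=(y\eta,Z)$ in $\cO$. The process $e^{-\rho t}Y_t\phi(Y_t,Z_t)$ is a local submartingale until the exit time from $\cO$, and it is nonpositive at that time. It is bounded above by $Ce^{-\rho t}(Y_t^{-q}+Z_t)$, whose supremum on $[0,T]$ is integrable. Localization and Fatou's lemma give
\[
y\phi(y,z)\le C\,\E[e^{-\rho T}(Y_T^{-q}+Z_T)].
\]
The right side tends to zero by (A4).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
\emph{Step 1: an upper bound.} Fix $y\in(0,\alpha]$ and an admissible strategy, and let $Y=Y^\tau$ and $D=D^\tau$. In stage $i$, the multiplier moves only where $\partial_yV_i=0$. Each jump ends at $b_i(Z_t)$, and so leaves $V_i$ unchanged. By Lemma \ref{lem:RDP}, within stage $i$,
\begin{equation}\label{ec:ito}
d\big(e^{-\rho t}V_i(Y_t,Z_t)\big)=e^{-\rho t}(\Phi_i-f_i)\,dt+e^{-\rho t}\big(Y_t\chi_i\lambda+\sigma_ZZ_t\,\partial_zV_i\,\gamma\big)^\top dW_t .
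\end{equation}
The stochastic integrand is square integrable on finite intervals. Also $V_1(Y_\tau,Z_\tau)=V_1(\hat Y_\tau,Z_\tau)$. Combining \eqref{ec:ito} with Lemma \ref{lem:budget} yields
\begin{align}
V_0(y,z)+xy-J_T={}&\E\big[e^{-\rho T}\big(V_{i_T}(Y_T,Z_T)+X_TY_T\big)\big]\notag\\
&+\E\big[e^{-\rho\tau}(V_0-V_1)(\hat Y_\tau,Z_\tau)\one_{\{\tau\le T\}}\big]+\E\int_0^Te^{-\rho t}(-\Phi_{i_t})(Y_t,Z_t)\,dt\notag\\
&+\E\int_0^Te^{-\rho t}\big(\tilde U(Y_t)+c_tY_t-U(c_t)\big)dt\notag\\
&+\E\int_0^Te^{-\rho t}(a_{i_t}-Y_t)\,dL_t+\E\int_{[0,T]}e^{-\rho t}X_t\eta_t\,d(-D_t).\label{ec:gap}
\end{align}
The last five terms are nonnegative. For the term with $\Phi_i$, use Lemma \ref{lem:reg}(ii), the inequality $Y_t\le b_{i_t}(Z_t)$, and the fact that the graph of $b_i$ is a null set. The first term is at least $-Ce^{-\rho T}\E(1+Z_T)$, which tends to zero. Hence
\begin{equation}\label{ec:weak}
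v(x,z)\le V_0(y,z)+xy\qquad(x\ge0,\ 0<y\le\alpha).
\end{equation}

\emph{Step 2: attainment when $x=\chi_0(y,z)$.} Define $X^*_t=\chi_i(Y^*_t,Z_t)$ with $i=\one_{\{t\ge\tau^*\}}$. Jumps in stage $i$ take place within $\{\chi_i=0\}$. If $\tau^*<\infty$, then $(\hat Y_{\tau^*},Z_{\tau^*})$ lies in the closed set $\cS$, where $\chi_0=\chi_1$. Thus $X^*$ is continuous, $X^*_t=\chi_0(\hat Y_t,Z_t)$ for $t\le\tau^*$, and $X_0^*=x$. Moreover $X^*\,dD^{\tau^*}=0$.

Across a jump of $\hat Y$, the function $V_0$ is unchanged and $V_1$ cannot decrease. So if the state after a jump is in $\cC_0$, the state before it is in $\cC_0$ too. For $t<\tau^*$, the path on $[0,t]$ therefore stays in a compact subset of $\cC_0$. The exit times from an exhausting sequence of compact subsets of $\cC_0$ thus increase to $\tau^*$. After $\tau^*$ we localize in $\cC_1$ in the same way.

Apply It\^o's formula to $\chi_i$ up to these times. Put
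\[
\pi^*=-Y^*\partial_y\chi_i\,\lambda+\sigma_ZZ\,\partial_z\chi_i\,\gamma,\qquad dL^*=\partial_y\chi_i\,\eta\,d(D^{\tau^*})^{\rm c},
\]
where the superscript denotes the continuous part. Then $\pi^*=\sigma^\top\theta^*-\sigma_ZZ\gamma$. Since $(\cL+\rho)\chi_i=\cA\chi_i+\lambda^\top\pi^*$, Lemma \ref{lem:reg}(iii) gives
\begin{equation}\label{ec:Xstar}
dX^*_t=(\pi_t^*)^\top(\lambda\,dt+dW_t)+\big(m_i(Z_t)-c^*_t\big)dt+dL^*_t .
\end{equation}
The process $L^*$ is continuous and nondecreasing, because $\partial_y\chi_i\le0$. It increases only when $X^*=0$. By Lemma \ref{lem:reg}(iv), it increases only when $Y^*=a_i$.

We have $X^*+c^*\le C(\Psi(Y^*)+Z)/Y^*$, so the suprema of $X^*$ and $c^*$ on $[0,T]$ have all moments. Apply It\^o's formula to $(X^*)^2$, and use $X^*dL^*=0$ and $2|X^*\lambda^\top\pi^*|\le\frac12|\pi^*|^2+2|\lambda|^2(X^*)^2$. Uniformly in the localization, this gives
\[
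\E\int_0^T|\pi^*_t|^2dt\le C_T\,\E\sup_{t\le T}\big(1+X^*_t+c^*_t+Z_t\big)^2<\infty .
\]
Hence $(\tau^*,\theta^*,c^*)$ is admissible. Every term of \eqref{ec:Xstar} other than $L^*$ is now continuous at $\tau^*$. So $L^*$ extends continuously there, and \eqref{ec:Xstar} holds on $[0,\infty)$. By uniqueness in Skorokhod's lemma, $(X^*,L^*)$ is the solution of \eqref{eq:X} for this strategy.

For this strategy the last five terms in \eqref{ec:gap} vanish. The first is bounded in absolute value by $C\,\E[e^{-\rho T}(\Psi(Y_T^*)+Z_T)]$, which tends to zero. So the strategy is optimal, and equality holds in \eqref{ec:weak}.

\emph{Step 3: the choice of $y$.} Let $2y<\alpha\wedge\beta$ and $\varsigma=1\wedge\inf\{t:\eta_t=2\}$. On $[0,\varsigma]$ we have $Y^*\le2y$, so $L^*_\varsigma=0$ and $c^*\ge I(2y)$. It\^o's formula for the nonnegative process $e^{-\rho t}\eta_tX^*_t$ gives
\[
\chi_0(y,z)\ge\E\int_0^\varsigma e^{-\rho t}\eta_t\big(I(2y)-C(1+Z_t)\big)dt\ \longrightarrow\ \infty\qquad(y\downarrow0).
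\]
Thus $\chi_0(\cdot,z)$ maps $(0,b_0(z)]$ onto $\R_+$.

For $x=0$, the only solution in this interval is $b_0(z)$. Suppose that $\chi_0(y_1,z)=\chi_0(y_2,z)=x>0$. By Step 2, the strategy built from $y_1$ attains $V_0(y_2,z)+xy_2$. Apply \eqref{ec:gap} to this strategy with $y=y_2$. The five nonnegative terms are nondecreasing in $T$, so they all vanish. The consumption term and right-continuity show that the two dual processes agree at time zero. The last term and $x>0$ show that neither jumps at time zero. Hence $y_1=y_2$. This proves (ii) and (iii), with $V_0$ in place of $\hat v$.

\emph{Step 4: the saddle point.} For the moment, define $\tilde J$ with $V_1$ in place of $\hat G$. On $\{y\le\alpha\}$, both $f_0$ and $V_1$ are at least $-C(1+z)$, and $\E[e^{-\rho\tau}Z_\tau\one_{\{\tau<\infty\}}]\le z$. This justifies the use of monotone convergence below.

Integrate \eqref{ec:ito} for $\hat Y$ up to $\tau\wedge T$ and let $T\to\infty$. Lemma \ref{lem:RDP}(ii) removes the contribution of $\{\tau>T\}$. We obtain $\tilde J(\hat Y,\tau)\le V_0(y,z)$, with equality for $\tau=\tau^*$.

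Let $Y\in\cY_\alpha(y)$, and take the strategy of Step 2 with $x=\chi_0(y,z)$. For $\varsigma=\tau^*\wedge T$, Lemma \ref{lem:budget} gives
\begin{equation}\label{ec:bud}
\E\Big[e^{-\rho\varsigma}X^*_\varsigma Y_\varsigma+\int_0^\varsigma e^{-\rho t}\big(c^*_t-m_0(Z_t)\big)Y_t\,dt\Big]\le xy+\alpha\,\E\int_0^\varsigma e^{-\rho t}dL^*_t ,
\end{equation}
with equality for $Y=\hat Y$. For $t<\tau^*$, put $\Gamma=\tilde U(Y)-\tilde U(\hat Y)+c^*(Y-\hat Y)$. By strict convexity, $\Gamma\ge0$, with equality only when $Y=\hat Y$. We have
\begin{gather*}
f_0(Y,Z)-f_0(\hat Y,Z)=\Gamma-\big(c^*-m_0(Z)\big)(Y-\hat Y),\\
V_1(Y_{\tau^*},Z_{\tau^*})-V_1(\hat Y_{\tau^*},Z_{\tau^*})\ge-X^*_{\tau^*}(Y_{\tau^*}-\hat Y_{\tau^*}).
\end{gather*}
Together with \eqref{ec:bud}, these relations imply
\begin{multline*}
\E\Big[\int_0^\varsigma e^{-\rho t}\big(f_0(Y_t,Z_t)-f_0(\hat Y_t,Z_t)\big)dt+e^{-\rho\tau^*}\big(V_1(Y_{\tau^*},Z_{\tau^*})-V_1(\hat Y_{\tau^*},Z_{\tau^*})\big)\one_{\{\tau^*\le T\}}\Big]\\
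\ge\E\int_0^\varsigma e^{-\rho t}\Gamma_t\,dt-\E\big[e^{-\rho T}X^*_T\hat Y_T\one_{\{\tau^*>T\}}\big].
\end{multline*}
The last term tends to zero. Hence
\[
\tilde J(Y,\tau^*)\ge V_0(y,z)+\E\int_0^{\tau^*}e^{-\rho t}\Gamma_t\,dt .
\]
By right-continuity, the integral vanishes only if $Y=\hat Y$ on $[0,\tau^*)$.

Finally, apply Steps 2 and 4 with the working stage deleted. That is, take $i\equiv1$ and $y\le\beta$, reflect at $b_1$ from time zero, and never stop. The same calculation shows that $V_1=\hat G$ on $\{y\le\beta\}$ and that this reflected process attains \eqref{eq:G}. Both functions are constant in $y\ge\beta$. So $\tilde J$ is the payoff \eqref{eq:J}, and the saddle point gives $\hat v=V_0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:primal}]
(i) The map $y^*(\cdot,z)$ is the inverse of $\chi_0(\cdot,z)$ on $(0,b_0(z)]$, so it is continuous and strictly decreasing. By \eqref{eq:duality}, $y^*(x,z)$ is a supergradient of $v(\cdot,z)$ at $x$. Hence $v_x=y^*$, and $Y^*=v_x(X^*,Z)$ before retirement. In that stage $Y^*\le b_0(Z)\le\alpha$, and $L^*$ increases only when $Y^*=\alpha$.

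(ii) On $\cO=\cC_0\cap\{\chi_0>0\}$, Lemma \ref{lem:reg}(iii) gives $\cA(\chi_0-\chi_1)\ge w\ge0$. Outside $\cO$, either $\chi_0=0$ or $\chi_0=\chi_1$. Lemma \ref{lem:comp} yields $\chi_0\le\chi_1$. So $V_0-V_1$ is nondecreasing in $y$, which gives the form of $\cS$. For $y\le b_0(z)$, strict monotonicity shows that $y\le y_B(z)$ if and only if $\chi_0(y,z)\ge x_B(z)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:range}]
(i) Since $Y^\alpha\in\cY_\alpha(y)$, we have $V_0\le\tilde v$ and $v\le v^{\rm R}$. If $b_0\equiv\alpha$ on $\{z>0\}$, or on $\{z=0\}$, then $\hat Y=Y^\alpha$ there. In that case $V_0=\tilde v$ and $v=v^{\rm R}$ on the same set.

Suppose that $b_0(z_0)<\alpha$. Since $\chi_1>0$ on $\{y<\beta\}$ and $\chi_0=\chi_1$ on $\cS$,
\begin{equation}\label{ec:inC}
\{y\le\alpha,\ y<\beta,\ \chi_0=0\}\subset\cC_0 .
\end{equation}
Thus $y_B(z_0)<b_0(z_0)$ and $x_B(z_0)>0$. The segment $\Sigma=(b_0(z_0),\alpha)\times\{z_0\}$ lies in $\cC_0$.

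Assume that $x<x_B(z)$ and $v(x,z)=v^{\rm R}(x,z)$. A minimizing sequence for $v^{\rm R}$ also minimizes $V_0(y,z)+xy$, so its limit points are at least $y^*(x,z)$. By Fatou's lemma, $\tilde v$ is lower semicontinuous in $y$. Hence there is $y\ge y^*(x,z)>y_B(z)$ with $\tilde v(y,z)=V_0(y,z)$. For this $y$ we have $\tilde J(Y^\alpha,\tau^*)\le V_0(y,z)$. Theorem \ref{th:main}(i) then gives $Y^\alpha=\hat Y$ on $[0,\tau^*)$.

By \eqref{ec:inC}, $\hat Y$ cannot enter $\cS$ by a jump. So $\tau^*$ is also the exit time of $(Y^\alpha,Z)$ from $\cC_0$. Since $\hat Y\le b_0(Z)$, the process $(Y^\alpha,Z)$ almost surely avoids $\Sigma$ until it leaves $\cC_0$.

If $z=z_0$, the point $(y,z)$ is joined to $\Sigma$ inside $\cC_0$ by moving $y$. If $\alpha<\beta$ and $z,z_0>0$, it is joined to $\Sigma$ by way of the line $y=\alpha$, which lies in $\cC_0$ by \eqref{ec:inC}. Choose such a path that ends by crossing $\Sigma$ transversally, or by entering $\Sigma$ when $z=z_0=0$. As $\cC_0$ is relatively open, every sufficiently close path also meets $\Sigma$ before leaving $\cC_0$. By (A1), the full support of Wiener measure and the continuity of the Skorokhod map, $(Y^\alpha,Z)$ follows such a path with positive probability. This is a contradiction.

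The remaining case is $z_0=0<z$ with $\alpha<\beta$. We have shown that $v(0,0)<v^{\rm R}(0,0)$. Both sides are Lipschitz in $z$, because $V_0$ and $\tilde v$ are, uniformly in $y$. So the strict inequality persists for small positive benchmark levels. Then $b_0(z_1)<\alpha$ for some $z_1>0$, and the preceding argument applies with $z_1$.

(ii) For a function of $y$ alone, $\cA\phi=\xi y^{-\nu}(y^{\nu+2}\phi')'$. Put
\[
\underline\chi(y)=-\int_y^\alpha\frac{N(u)}{\xi u^{\nu+2}}du .
\]
Then $\cA\underline\chi=r_c-I$ and $\underline\chi(\alpha)=0$. Since $\alpha\le\alpha^*$, we have $0<y\underline\chi(y)\le Cy^{-q}$ on $(0,\alpha)$. By \eqref{eq:BHZ}, $m_i\le r_c$, so $\cA(\underline\chi-\chi_i)\ge0$ on $\cC_i\cap\{y<\alpha\}$.

Lemma \ref{lem:comp} on $\{y<\alpha\}$ gives $\chi_1\ge\underline\chi$. Since $\chi_0=\chi_1$ on $\cS$, a second application on $\cC_0\cap\{y<\alpha\}$ gives $\chi_0\ge\underline\chi$. Hence $b_0\equiv\alpha$.

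(iii) We work on $z=0$ and suppress $z$. By (i) and its proof, it suffices to show that $\ell^*>0$, and that $b_0=\alpha$ if and only if $\ell_c\ge\ell^*$.

Since $N(u)<N(\alpha)$ for $u<\alpha$, we have $Q'<0$ on $(0,\alpha)$. Also $Q'(\alpha)=Q''(\alpha)=0$ and $(\cL Q)'=\cA Q'=I-r_c$. Evaluating at $\alpha$ gives
\[
\cL Q+\tilde U+r_cy=0 .
\]
As $y\downarrow0$, $y^\nu Q(y)$ has a positive limit, while $V_i\le Cy^{-q}$. Hence $Q-V_i\to\infty$.

The $C^2$ function $\Theta=Q-V_1$ therefore attains its minimum at some $y_1\in(0,\alpha]$. We have $\Theta'(y_1)=0$ and $\Theta''(y_1)\ge0$. This holds even if $y_1=\alpha$, because $\Theta'(\alpha)=\chi_1(\alpha)\ge0$. From $\cL\Theta=-r_cy$ we get $\ell^*=\rho\Theta(y_1)\ge r_cy_1>0$.

Now put $\Lambda=Q-\ell_c/\rho-V_0$. Then
\[
\cL\Lambda=-\Phi_0,\qquad\Lambda'(\alpha)=0,\qquad\rho\Lambda(\alpha)=f_0(\alpha)-\rho V_0(\alpha).
\]

Suppose that $b_0=\alpha$. Then $\Phi_0\le0$ and $V_0''\ge0$ a.e.\ on $(0,\alpha)$, so $\rho yV_0'-\rho V_0+f_0\le0$. Letting $y\uparrow\alpha$ gives $\Lambda(\alpha)\le0$. On $(y_B,\alpha]$ we have $\cL\Lambda=0$, and hence
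\[
\Lambda(y)=\Lambda(\alpha)\,\frac{\nu y/\alpha+(y/\alpha)^{-\nu}}{\nu+1}\le0 .
\]
Since $\Lambda(0+)=\infty$, it follows that $y_B>0$ and $\Lambda(y_B)\le0$. This includes the case $y_B=\alpha$. As $V_0(y_B)=V_1(y_B)$, we obtain $\ell^*\le\ell_c$.

Suppose instead that $b:=b_0<\alpha$. By \eqref{ec:inC}, $b\in\cC_0$. Lemma \ref{lem:reg} gives $V_0'(b)=V_0''(b)=0$, $\Phi_0(b-)=0$ and $I(b)\le r_c$. Hence $\rho V_0(\alpha)=\rho V_0(b)=f_0(b)<f_0(\alpha)$, that is, $\Lambda(\alpha)>0$. On $[b,\alpha)$ we have $\Lambda'=Q'<0$. On $(0,b)$ we have $\cL\Lambda\ge0$, or equivalently
\[
(y^\nu\Lambda')'\ge\nu y^{\nu-2}\Lambda .
\]
Moving left from $b$, the function $y^\nu\Lambda'$ therefore stays negative and $\Lambda$ stays positive. Thus $\Lambda\ge\Lambda(\alpha)$ on $(0,\alpha]$. Since $V_0\ge V_1$, we get $\ell^*\ge\ell_c+\rho\Lambda(\alpha)>\ell_c$.

(iv) Necessity follows from (iii). Let $\ell_c\ge\ell^*$, so that $b_0(0)=\alpha$ and $\tilde v(\cdot,0)=V_0(\cdot,0)$. Since $\alpha=\beta$, the process $Y^\alpha$ is reflected at $b_1$. By \eqref{ec:ito} with $i=1$,
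\[
\tilde J(Y^\alpha,\tau)-V_1(y,z)=\E\int_0^\tau e^{-\rho t}\big((rY^\alpha_t-\ell)Z_t+r_cY^\alpha_t-\ell_c\big)dt .
\]
As $rY^\alpha\le\ell$, it follows that
\[
(V_0-V_1)(y,z)\le(\tilde v-V_1)(y,z)\le(\tilde v-V_1)(y,0)=(V_0-V_1)(y,0).
\]
So $(y,z)\in\cC_0$ implies $(y,0)\in\cC_0$.

We have $\cA(\chi_1(\cdot,0)-\chi_1)=\mu_Xz\ge0$ on $\{y<\beta\}$, so Lemma \ref{lem:comp} gives $\chi_1(y,0)\le\chi_1(y,z)$. Let $\phi(y,z)=\chi_0(y,0)-\chi_0(y,z)$. On $\cC_0\cap\{y<\alpha\}$ we have $\cA\phi\ge(\mu_X-r)z\ge0$. On $y=\alpha$ we have $\phi=0$. On $\cS$, Corollary \ref{cor:primal}(ii) gives $\phi\le\chi_1(y,0)-\chi_1(y,z)\le0$. By Lemma \ref{lem:comp}, $\chi_0(y,z)\ge\chi_0(y,0)>0$ for all $y<\alpha$. Hence $b_0\equiv\alpha$.
\end{proof}

\end{document}
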